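# Score Directions for Sampling from Boltzmann Densities: Polynomial Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion samplers for a Boltzmann density rely on estimates of its noised scores. The authors of Iterated Denoising Energy Matching (iDEM) observed that their estimate has a large error in length but almost none in direction, and suggested that the direction is what matters. We determine how far this idea can be taken, up to the degree of a polynomial. Let $\kappa$ be the product of bounds on the target's second moment and Fisher information. Suppose that a sampler sees the energy and the unit directions of the noised scores, which would be accurate in the usual $L^2$ sense if given the true lengths. We prove that $(\kappa/\varepsilon)^{O(1)}$ queries suffice for total variation error $\varepsilon$, without log-concavity or isoperimetry. The energy alone requires exponentially many queries in the dimension $d$. We also prove that the polynomial cannot be avoided. For large $d$ and $d^{100}\le\kappa\le e^d$, more than $\kappa^{1/100}$ energy queries are needed, even with unlimited access to directions of accuracy $\exp(-d^{1/11})$. Full scores of that accuracy cost only $\sqrt d\,\mathrm{polylog}\,\kappa$ queries.

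## 1 Introduction

Many problems in statistical physics and Bayesian inference ask for samples from a density $\mu\propto e^{-\mathcal E}$ on $\mathbb R^d$ when only the energy $\mathcal E$ can be evaluated. Even for smooth energies, this takes exponentially many evaluations in the worst case (Ge et al., 2018; He & Zhang, 2025). Accurate scores of the Gaussian-noised versions of $\mu$ make the same task efficient (Chen et al., 2023; Benton et al., 2024; Chen et al., 2026). Diffusion-based samplers therefore try to obtain these scores from the energy.

iDEM (Akhound-Sadegh et al., 2024) does so with a self-normalized Monte Carlo estimator. In their Appendix G.3, the authors find on Gaussian mixtures that its bias grows with the dimension, while its cosine similarity to the true score stays near one. They hypothesize that wrong lengths at high noise do little harm, provided the directions are right and the estimates are accurate at low noise.

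Existing convergence theory does not address this hypothesis, because it charges for errors in length and direction alike. Directions also lose information: all the laws $\mathcal N(0,vI)$ have the same score directions at every noise level. In general, the missing length is an unknown function of both position and time. This leads to the following question:

> *How many queries does sampling take when the energy is known, but the noised scores are known only in direction?*

**Present work.** We show that the answer is polynomial in a scale parameter $\kappa$, defined in §2.2 (see Table 1).

Theorem 1 gives a sampler that uses no score lengths. It recovers them from the divergence of the direction field, which for exact directions is, up to sign, the mean curvature of the level sets of the noised density. The resulting proposal has a KL error of only $O(\log\kappa)$, and the energy removes this error at polynomial cost.

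Theorem 2 is a lower bound of the same form. In high dimension, we construct $\kappa^{\Omega(1)}$ nearly disjoint targets that share one highly accurate direction field. Discarding the lengths thus raises the dependence on $\kappa$ from polylogarithmic to polynomial.

*Table 1. Queries for total variation error $\varepsilon$, with $\varepsilon$ small and the oracles sufficiently accurate.*

| Access | Queries | Source |
|---|---|---|
| Energy and gradient | $(\kappa/(d^2\varepsilon))^{\Omega(d)}$ necessary | He & Zhang (2025) |
| Directions only | impossible | Gaussian example above |
| Energy and directions | $(\kappa/\varepsilon)^{O(1)}$ sufficient | Theorem 1 |
| Energy, its derivatives and directions | $\kappa^{1/100}$ necessary, for large $d$ and $d^{100}\le\kappa\le e^d$ | Theorem 2 |
| Full scores | $\sqrt d\,\mathrm{polylog}(\kappa/\varepsilon)$ sufficient | Chen et al. (2026) |

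## 2 Background and preliminaries

The target is $\mu=e^{-\mathcal E}/\mathcal Z$, with $\mathcal Z$ unknown. We write $\gamma_t$ for the density of $\mathcal N(0,tI)$ and $\xi$ for an independent standard Gaussian vector. The notation $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$.

### 2.1 Denoising diffusion

We use the variance-exploding process, indexed by its variance. Thus $X_0\sim\mu$, and $X_t-X_0$ is an independent Brownian motion. The density of $X_t$ is $p_t=\mu*\gamma_t$, and its score is

$$s(t,x)=\nabla\log p_t(x)=\mathbb E\Big[\frac{X_0-X_t}{t}\,\Big|\,X_t=x\Big].\tag{1}$$

As $t$ decreases, $X_t$ is a diffusion with drift $s$, and $s(t,X_t)$ is a martingale with $\mathbb E|s(t,X_t)|^2\le d/t$.

### 2.2 Direction oracles

A *direction field* is a measurable map $n:(0,\infty)\times\mathbb R^d\to\mathbb S^{d-1}$. Its error is

$$r=\big|\,s-|s|\,n\,\big|,\qquad\text{so that}\qquad r^2=2|s|^2\big(1-\cos\angle(s,n)\big).$$

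We call $n$ *$\delta$-accurate* if $t\,\mathbb E\,r(t,X_t)^2\le\delta^2$ for all $t>0$. This is the standard accuracy assumption for scores, applied to $|s|n$. Any score estimate that satisfies the standard assumption has a $2\delta$-accurate direction, which is unchanged if the estimate is multiplied by an arbitrary positive function of $(t,x)$.

Let $\mathcal C(R,F)$ be the class of $C^1$ energies with

$$\mathbb E_\mu|X|^2\le R^2,\qquad \mathbb E_\mu|\nabla\mathcal E|^2\le F,$$

and put $\kappa=R^2F$. Both $\kappa$ and $\delta$ are invariant under rescaling of space. The Cramér–Rao inequality gives $\kappa\ge d^2$. If $\nabla\mathcal E$ is $\beta$-Lipschitz, one can take $F=\beta d$.

## 3 Sampling from score directions

**Theorem 1.** *There are an absolute constant $C$ and a randomized algorithm with the following property. The algorithm is given $d,R,F$ and $\varepsilon\in(0,1/2)$. It can query the values of an energy $\mathcal E\in\mathcal C(R,F)$ and a $\delta$-accurate direction field with $\delta^2\le\varepsilon$. It makes at most $(\kappa/\varepsilon)^C$ queries, and its output is within $\varepsilon$ of $\mu$ in total variation.*

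The construction has three tasks:

- **(C1)** Infer lengths from a direction field that may be discontinuous.
- **(C2)** Choose the scale of this inference, which depends on the unknown length.
- **(C3)** Correct the error that directions cannot detect.

All proofs are in Appendix A.

### 3.1 Lengths from curvature (C1)

If $n$ is exact and smooth, integration by parts gives $\mathbb E|s|=-\mathbb E\operatorname{div}n$. We use a smoothed divergence as a pointwise estimate of $|s|$. For $j\ge0$, let $h_j=2^j/d$ and

$$\mathsf H_jf(t,x)=\mathbb E f(t+h_j,x+\sqrt{h_j}\,\xi).$$

Define

$$D_j(t,x)=-\operatorname{div}\mathsf H_jn(t,x)=-h_j^{-1/2}\,\mathbb E\big[\xi\cdot n(t+h_j,x+\sqrt{h_j}\,\xi)\big].\tag{2}$$

The last expression can be estimated by Monte Carlo without differentiating $n$. The right scale is roughly $h_j\approx|s|^{-2}$. Finer scales amplify the oracle's error, and coarser scales blur the field.

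### 3.2 Choosing the scale (C2)

Along a reverse trajectory, the right scale can be taken to decrease, but at unknown times. Guessing each switching time on a fine grid would cost a logarithm per switch and give only a quasi-polynomial algorithm. We instead guess how much two estimates will disagree before we switch between them.

> **Algorithm 1: Curvature proposal.**
> **Input:** a direction field $n$ and an integer $T\ge3$. Set $\Lambda=\lceil\log_2(dT)\rceil$ and $K=d^2T$.
>
> 1. Draw a *seed* $\omega$. It contains an offset $U\sim\mathrm{Unif}[0,h_0)$, which defines the grid $\mathcal T=(1+U+h_0\mathbb Z)\cap[1,T)$. It also contains $K$ Gaussian vectors for each grid time and each $j\le\Lambda$. Let $\hat D_j$ be the resulting Monte Carlo average for (2).
> 2. Draw a *program*. It consists of a uniformly random subset of $\{0,\dots,\Lambda-1\}$ and, for each member $i$, an independent threshold with $\Pr(\theta_i=m)=1/(m(m+1))$, $m\ge1$.
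> 3. Draw $x\sim\mathcal N(0,t_{\max}I)$, where $t_{\max}=\max\mathcal T$. Set $j=\Lambda$ and set a counter to zero.
> 4. For each $t\in\mathcal T$ above $t_{\min}=\min\mathcal T$, in decreasing order:
>    - If the subset has a member below $j$, let $i$ be the largest one, and add $h_0(\hat D_j-\hat D_i)^2(t,x)$ to the counter. If the counter is now at least $\theta_i$, set $j=i$ and reset the counter.
>    - Update $x\leftarrow x+h_0\hat D_j(t,x)\,n(t,x)+\sqrt{h_0}\,\xi$.
>
> **Output:** the seed and the path.

Let $\mathbb Q$ be the law of the output. Let $\mathbb P$ be the law of $(\omega,(X_t)_{t\in\mathcal T})$, with $X$ independent of $\omega$.

**Proposition 1.** *For any law of $X_0$ with finite second moment and any direction field,*

$$\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\lesssim\log(dT)+\eta^2+\frac{\mathbb E|X_0|^2}{T},\qquad\text{where }\ \eta^2=\int_1^{2T}\mathbb E\,r(t,X_t)^2\,dt.$$

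By comparison, misjudging the length by a constant factor can cost order $d\log T$. The dimension enters Proposition 1 only through a logarithm.

### 3.3 Correcting with the energy (C3)

Append a last step $x_0\sim\mathcal N(x_{t_{\min}},t_{\min}I)$ to $\mathbb Q$, and append $X_0$ to $\mathbb P$. The importance weight $w=\mathcal Z\,d\mathbb P/d\mathbb Q$ equals $e^{-\mathcal E(x_0)}$ times the forward Gaussian transition densities, divided by the proposal density given the seed.

The proposal density is a mixture over programs, and is determined by the values of $n$ and of all the $\hat D_j$ along the path. Hence $w$ costs one energy query and $O(d^3T^2\Lambda)$ direction queries. Theorem 1 follows by rejection sampling with truncated weights, together with a correction for the truncation (§A.4).

## 4 A lower bound

**Theorem 2.** *Let $d$ be sufficiently large and $d^{100}\le\kappa\le e^d$. There are a finite family of $C^\infty$ energies in a class $\mathcal C(R,F)$ with $R^2F=\kappa$, and a single direction field that is $\exp(-d^{1/11})$-accurate for all of them, such that the following holds. Every randomized algorithm that queries the energy and its derivatives at no more than $\kappa^{1/100}$ points has total variation error at least $0.99$ on some member of the family, however often it queries the direction field.*

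The construction repeats the Gaussian ambiguity from §1 at many scales. Take an isotropic Gaussian of unknown variance and discretize it on a fine lattice. Replace each lattice point by a much smaller object of the same kind, and continue for $L$ levels.

At most noise levels, the score points to the nearest point of one of the lattices, whatever the variances are. While a lattice is dissolving into the noise, the direction does depend on the variances. The variance of the current level, however, can be read from the query point, so the oracle need not know it. The finer variances are hidden by drawing them from laws with many equal moments.

One field therefore serves all $B^L$ targets obtained by choosing among $B$ variance laws at each level. An energy query tests at most one of these targets.

## 5 Related work

**Scores from energies.** Besides iDEM, Monte Carlo estimators of noised scores or energies are studied by Huang et al. (2024), OuYang et al. (2024) and Vacher et al. (2025). Their guarantees concern the full score or energy. We do not claim that any of these estimators has accurate directions. Indeed, Theorem 1 and the lower bound of He & Zhang (2025) show that computing an accurate direction field from the energy is already exponentially costly in the worst case.

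**Sampling with imperfect scores.** The polynomial guarantees of Chen et al. (2023) were improved to nearly linear dimension dependence by Benton et al. (2024). Chen et al. (2026) reached $\tilde O(\sqrt d)$, matching the lower bound of Xun & Price (2026). Horvat & Pfister (2024) and Khelifa et al. (2026) identify non-gradient score errors that do not affect the marginals, and Giapitzakis et al. (2026) study when small errors accumulate. Our oracle permits arbitrarily large errors along the score itself. We know of no earlier query bounds for this model.

**Techniques.** Importance weights on paths appear in Neal (2001), and for diffusion samplers in Zhang & Chen (2022). Chatterjee & Diaconis (2018) relate the cost of importance sampling to the exponential of the KL divergence. Mixing over switching sequences is an idea from online prediction (Herbster & Warmuth, 1998). The lower bound uses lattice smoothing (Micciancio & Regev, 2007), moment matching, and the disjoint-perturbation argument found in Ge et al. (2018) and He & Zhang (2025).

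## 6 Conclusion

Accurate score directions, combined with the energy, make Boltzmann sampling polynomial in $\kappa/\varepsilon$. They cannot give the polylogarithmic dependence on $\kappa$ that full scores allow. This supports a version of the iDEM hypothesis, for a different sampler, and identifies its limit.

Our two exponents do not match, and the one in Theorem 1 is far too large for practical use. Theorem 2 uses a small nonzero oracle error, so it does not cover exact directions. The optimal exponent and the complexity with exact directions remain open.

## A Proofs

Functions of $(t,x)$ are evaluated at $(t,X_t)$ unless stated otherwise. Supermartingales are taken in *decreasing* time. For $f\ge0$, write

$$\langle f\rangle=\int_1^\infty\mathbb Ef(t,X_t)\,dt.$$

Locally uniformly in $t>0$, the function $\log p_t$ and its derivatives grow at most polynomially in $x$. Indeed, the derivatives are polynomials in posterior moments of $X_0-x$, and

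$$\mathbb E\big[e^{|X_0-x|^2/2t}\mid X_t=x\big]=(2\pi t)^{-d/2}/p_t(x)\le e^{O(1+|x|^2)}.$$

This justifies differentiation under the Gaussian integrals below.

We use three standard inequalities.

**Bessel's inequality.** Since $\nabla\mathsf H_jv=h_j^{-1/2}\mathbb E[(v-c)\otimes\xi]$ for any vector $c$,

$$\|\nabla\mathsf H_jv(t,x)\|_F^2\le h_j^{-1}\,\mathbb E|v(t+h_j,x+\sqrt{h_j}\xi)-c|^2.\tag{3}$$

**The Gaussian divergence inequality** states that $\mathbb E(\operatorname{div}v(\xi)-\xi\cdot v(\xi))^2\le\mathbb E|v(\xi)|^2+\mathbb E\|\nabla v(\xi)\|_F^2$ (Nualart, 2006, Proposition 1.3.1). Apply it conditionally on $X_0$, then condition on $X_t$ and use (1). For bounded, locally Lipschitz $v$, this gives

$$\mathbb E(\operatorname{div}v+s\cdot v)^2\le\mathbb E|v|^2/t+\mathbb E\|\nabla v\|_F^2.\tag{4}$$

**The log-Sobolev inequality** (LSI; Gross, 1975) states that $\mathrm{Ent}(g^2)\le2h\,\mathbb E|\nabla g|^2$ under $\mathcal N(c,hI)$. Equivalently, the KL divergence to this Gaussian is at most $h/2$ times the relative Fisher information.

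### A.1 Locating the scale

The length $|s|$ can oscillate rapidly, so we locate the scale through the expected drop in log density over a forward step. Define

$$G_j=\log p-\mathsf H_j\log p,\qquad W_j(t,x)=\mathbb E|s(t+h_j,x+\sqrt{h_j}\xi)-s(t,x)|^2.$$

With $I(t)=\mathbb E|s|^2\le d/t$, the martingale property gives $\mathbb EW_0=I(t)-I(t+h_0)$. Hence

$$\langle W_0\rangle\le h_0d=1.\tag{5}$$

**Lemma 1.** *For every $j\ge0$:*

*(a) For $0<\beta\le1$, $e^{-\beta G_j}$ is a supermartingale with mean at most 1. Moreover, $\langle e^{-G_j/2}W_j\rangle\le8$.*

*(b) $\langle e^{-G_j/2}(G_{j+1}-2G_j)^2\rangle\le8h_j$.*

*(c) For each $t$ and each bounded, locally Lipschitz $f$, we have $\mathbb E[f^2G_j]\le2h_j\,\mathbb E|\nabla f+fs/2|^2$.*

*Proof.* Drop the index $j$.

(a) The reverse generator is $\mathcal A=-\partial_t+\frac12\Delta+s\cdot\nabla$. The function $\rho_y=p_{t+h}(x+y)/p_t(x)$ is a ratio of solutions of the heat equation, so $\mathcal A\rho_y=0$ and $\mathcal A\log\rho_y=-\frac12|\nabla\log\rho_y|^2$. Also $\mathbb E\rho_y=1$.

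Now $G=-\mathbb E_y\log\rho_y$ for $y\sim\gamma_h$. Thus $\mathcal AG=W/2$, and Jensen's inequality gives $|\nabla G|^2\le W$ and $\mathbb Ee^{-\beta G}\le1$. Therefore

$$\mathcal Ae^{-\beta G}\le-\tfrac12\beta(1-\beta)e^{-\beta G}W.$$

Itô's formula, localization and Fatou's lemma prove both claims, the second with $\beta=1/2$.

(b) The semigroup property gives $G_{j+1}-2G_j=\mathsf H_jG_j-G_j$. Put $a_t=e^{-G(t,X_t)/2}$. By (a), $\mathbb E[a_t^2\mid X_{t+h}]\le a_{t+h}^2$. Since $\log^2(a/b)\le(a-b)^2/(ab)$,

$$\tfrac14\mathbb E\big[a_t\big(G(t+h,X_{t+h})-G(t,X_t)\big)^2\big]\le\mathbb E\frac{(a_t-a_{t+h})^2}{a_{t+h}}\le2(\mathbb Ea_{t+h}-\mathbb Ea_t).$$

The function $\mathbb Ea_t$ is nondecreasing with values in $[0,1]$, so the right side integrates to at most $2h$. Conditional Jensen finishes the proof.

(c) Apply the LSI to $f\sqrt{p_t}$ under $\mathcal N(x',hI)$, and integrate over $x'\in\mathbb R^d$. With $\bar f=\mathbb E[f^2(X_t)\mid X_{t+h}]$, the result is

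$$\mathbb E[f^2\log f^2]-\mathbb E[\bar f\log\bar f]+\mathbb E[f^2G]\le2h\,\mathbb E|\nabla f+fs/2|^2.$$

The difference of the first two terms is nonnegative by Jensen's inequality. ∎

Define the cutoffs

$$m_j=\max(0,G_1,\dots,G_j),\qquad\alpha_j=e^{-m_j/2},\qquad\chi_j=\sqrt{\alpha_j}\,\min\{1,(G_{j+1}-37)_+\},$$

with $m_0=0$. By (5) and Lemma 1(a),

$$\langle\alpha_jW_i\rangle\le8\qquad(0\le i\le j).\tag{6}$$

**Lemma 2.** *The following hold.*

*(a) For $h>0$, $\int_1^\infty\mathbb E|\chi_j(t+h,X_{t+h})-\chi_j(t,X_t)|^2dt\lesssim h$. Also $\langle|\nabla\chi_j|^2\rangle\lesssim1$.*

*(b) $\langle\chi_j^2\,\mathbf 1\{h_j|s|^2\le1\}\rangle\lesssim h_j$.*

*(c) For every measurable $\phi\ge0$, $\sum_{j<\Lambda}\langle\chi_j^2\min(\phi,1/h_j)\rangle\lesssim\langle\phi\rangle+\Lambda$.*

*Proof.* (a) A $[0,1]$-valued supermartingale $Y$ satisfies

$$\mathbb E(Y_t-Y_{t+h})^2\le\mathbb E(1-Y_t)^2-\mathbb E(1-Y_{t+h})^2,$$

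and the right side integrates to at most $h$. By Lemma 1(a), both $\sqrt{\alpha_j}$ and $\min(1,e^{-G_{j+1}/4})$ are minima of supermartingales, so they are of this type. The cutoff $\chi_j$ is an $O(1)$-Lipschitz function of this pair, which proves the first bound. For the second, divide by $h$ and let $h\to0$. Fatou's lemma gives the claim, because $\chi_j$ is locally Lipschitz and hence differentiable almost everywhere.

(b) Let $h=h_j$ and $b=\mathsf H_js$. Then $|b-s|^2\le W_j$, and $h\|\nabla b\|_F^2\le W_j$ by (3). Put

$$f=\chi_j\min\{1,(3-\sqrt h|b|)_+\},\qquad\text{so that}\qquad|\nabla f|^2\le2|\nabla\chi_j|^2+2\chi_j^2W_j.$$

Where $f\neq0$, we have $G_{j+1}\ge37$ and $h|s|^2\le18+2hW_j$. Lemma 1(c) at index $j+1$ gives

$$37\,\mathbb Ef^2\le8h\,\mathbb E|\nabla f|^2+2h\,\mathbb E[f^2|s|^2]\le8h\,\mathbb E|\nabla f|^2+36\,\mathbb Ef^2+4h\,\mathbb E[\chi_j^2W_j].$$

Thus $\langle f^2\rangle\lesssim h$ by (a) and (6). If $\sqrt h|s|\le1$ and $\sqrt h|b|>2$, then $hW_j\ge1$. Hence $\chi_j^2\mathbf 1\{h|s|^2\le1\}\le f^2+h\chi_j^2W_j$, which proves (b).

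(c) Put $a_j=\min(\phi,1/h_j)$, $g_j=(G_j)_+$ and $\epsilon_j=G_{j+1}-2G_j$. We have $a_j\le2a_{j+1}$ and $\chi_j^2\le(\alpha_j-\alpha_{j+1})+\alpha_{j+1}g_{j+1}^2$. Consequently,

$$\sum_{j<\Lambda}a_j\chi_j^2\le\phi+2\sum_{j=1}^\Lambda a_j\alpha_jg_j^2.$$

Since $2g_j\le g_{j+1}+|\epsilon_j|$, we have $g_j^2\le g_{j+1}^2/3+\epsilon_j^2$. Therefore

$$a_jg_j^2\le\tfrac23a_{j+1}g_{j+1}^2+\epsilon_j^2/h_j.$$

For $z\ge0$, the indices $1\le j\le\Lambda$ with $m_j\le z$ form an initial segment. Its last index, if there is one, satisfies $a_jg_j^2\le\phi z^2$. Summing over the segment gives

$$\sum_{j:\,m_j\le z}a_jg_j^2\le3\phi z^2+3\sum_{j:\,m_j\le z}\epsilon_j^2/h_j.$$

Integrate against $\frac12e^{-z/2}dz$ to obtain $\sum_ja_j\alpha_jg_j^2\le24\phi+3\sum_j\alpha_j\epsilon_j^2/h_j$. Now apply Lemma 1(b). ∎

### A.2 Accuracy of the curvature estimate

For $t\in[1,T)$, let $J(t)$ be the largest $j\ge0$ such that

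$$h_j\le t\qquad\text{and}\qquad\min_{1\le u\le t}G_i(u,X_u)\le38\quad\text{for all }1\le i\le j.$$

Then $J(t)<\Lambda$, $J$ is nondecreasing, and $J(t)$ depends only on $(X_u)_{u\le t}$. It is used only in the analysis.

The maximal inequality for the supermartingales $e^{-G_i/2}$, started from time $t$, gives the first bound below. For the second, note that $J(t)=j$ and $t\ge h_{j+1}$ force $G_{j+1}(t,X_t)>38$.

$$\Pr(J(t)\ge j\mid X_t)\le e^{19}\alpha_j,\qquad\Pr(J(t)=j\mid X_t)\le e^{19}\chi_j^2\quad\text{if }t\ge h_{j+1}.\tag{7}$$

**Lemma 3.** $\displaystyle\mathbb E\int_1^T\sum_{i=0}^{J(t)}4^{i-J(t)}(D_i-|s|)^2\,dt\lesssim\Lambda+\eta^2.$

*Proof.* It suffices to prove, for each $k\ge0$, that

$$\sum_{j\ge k}\int_1^T\mathbb E\big[\mathbf 1\{J(t)=j\}(D_{j-k}-|s|)^2\big]dt\lesssim2^k(\Lambda+\eta^2).\tag{8}$$

Write $i=j-k$ and $\bar n=\mathsf H_in$. Let $\nu=s/|s|$, or any fixed unit vector where $s=0$. Primes denote values at $(t+h_i,X_{t+h_i})$. The triangle inequality gives

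$$|s|\,|n'-\nu|\le2|s'-s|+r'.\tag{9}$$

Decompose

$$|s|-D_i=s\cdot(\nu-\bar n)+\Theta_i,\qquad\Theta_i=\operatorname{div}\bar n+s\cdot\bar n.$$

*The first term.* By (9), its square is at most $8W_i+2\mathsf H_i(r^2)$. By (6) and (7), the terms $W_i$ contribute $O(\Lambda)$ to (8). By the forward Markov property, the terms $\mathsf H_i(r^2)$ contribute

$$\mathbb E\int_1^T\mathbf 1\{J(t)\ge k\}\,r^2\big(t+h_{J(t)-k},X_{t+h_{J(t)-k}}\big)\,dt.$$

The map $t\mapsto t+h_{J(t)-k}$ translates the successive intervals $\{J=j\}$ by increasing amounts. Their images are disjoint subsets of $[1,2T]$, so this expression is at most $\eta^2$.

*The second term, for $h_j\le t<h_{j+1}$.* By (4), and (3) with $c=0$, we have $\mathbb E\Theta_i^2\le1/t+1/h_i$. These times contribute at most $1+2^k$ for each $j$.

*The second term, for $t\ge h_{j+1}$.* By (7), it suffices to bound $\mathbb E[\chi_j^2\Theta_i^2]$. Apply (4) to $v=\chi_j\bar n$, and (3) with $c=\nu$:

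$$\mathbb E[\chi_j^2\Theta_i^2]\lesssim\mathbb E\big[\chi_j^2/t+|\nabla\chi_j|^2\big]+2^k\,\mathbb E\big[\chi_j^2|n'-\nu|^2/h_j\big].$$

Integrate over $t$ and sum over $j$. The first expectation contributes $O(\Lambda)$, by Lemma 2(a) and by Lemma 2(c) with $\phi=\mathbf 1\{t\le T\}/t$. For the second, (9) and $|n'-\nu|\le2$ give

$$|n'-\nu|^2/h_j\lesssim\mathbf 1\{h_j|s|^2\le1\}/h_j+|s'-s|^2+\min(r'^2,1/h_j).$$

After multiplication by $\chi_j^2$, the first two terms total $O(\Lambda)$ by Lemma 2(b) and (6). For the third, use

$$\chi_j^2\min(r'^2,1/h_j)\le2\chi_j'^2\min(r'^2,1/h_j)+2|\chi_j'-\chi_j|^2/h_j.$$

Lemma 2(c) with $\phi=r^2\mathbf 1\{t\le2T\}$, together with Lemma 2(a), bounds its total by $O(\eta^2+\Lambda)$. This proves (8). ∎

### A.3 Proof of Proposition 1

Fix a seed and a path. At each step $t$ of the algorithm, define the losses

$$\ell_i(t)=h_0(\hat D_i-|s|)^2,\qquad\ell_*(t)=\sum_{i\le J(t)}4^{i-J(t)}\ell_i(t).$$

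The conditional variance of $\hat D_i$ is at most $d/(h_iK)\le1/T$. Averaging over the offset $U$ turns grid sums into integrals. Under the true process, Lemma 3 therefore gives

$$\mathbb E\sum_t\ell_*(t)\lesssim\Lambda+\eta^2.\tag{10}$$

Let $q_\pi$ be the probability of a program $\pi$, and let $j_\pi(t)$ be the index it uses at step $t$ along the given path.

**Lemma 4.** *For every seed and path, some program satisfies*

$$\log(1/q_\pi)+\sum_t\ell_{j_\pi(t)}(t)\lesssim\Lambda+\sum_t\ell_*(t).$$

*Proof.* We build the program in phases. At the start of a phase, the current index $j$ is at least $J(t)$ at all remaining steps. Choose the largest $i<j$ such that the sum of $h_0(\hat D_j-\hat D_i)^2$ over the remaining steps with $J(t)=i$ is at least 1. Let $c$ be the sum of the same quantity over the remaining steps with $J(t)>i$. Make $i$ the next index, with $\theta_i=\lfloor c\rfloor+1$.

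Since $c<\theta_i\le c+1$, the switch occurs at a step with $J(t)=i$. The phase ends with that step, and the invariant is preserved.

Let $\Sigma$ be the sum of $\ell_*$ over the phase. At a step before the switch with $J(t)=k$, we have

$$\ell_j\le2\ell_k+2h_0(\hat D_j-\hat D_k)^2.$$

For each $i\le k<j$, the quantities $h_0(\hat D_j-\hat D_k)^2$ sum to less than 1 over those steps. At the switching step the loss is $\ell_i\le\ell_*$. The loss of the phase is thus at most $2\Sigma+2(j-i)$.

Since $\ell_i\le4^{j-i}\ell_*$ throughout the phase,

$$c\le4\Sigma+4(j-i)+2\cdot4^{j-i}\Sigma.$$

Hence $\log(\theta_i(\theta_i+1))\lesssim j-i+\Sigma$.

If no such $i$ exists, end the program. The same argument bounds the remaining loss by $2\Sigma+2j$. Now sum over the phases, using $q_\pi=2^{-\Lambda}\prod_i(\theta_i(\theta_i+1))^{-1}$. ∎

The program in Lemma 4 is chosen with hindsight, which the following argument accounts for. Condition on the seed. Let $\tilde{\mathbb P}$ be the Euler chain with the true score, started from $\mathcal N(0,t_{\max}I)$.

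The true reverse kernel from $(t,x')$ is proportional to $p_{t-h_0}(x)\gamma_{h_0}(x-x')$. Its score relative to the Euler kernel is $s(t-h_0,x)-s(t,x')$. The LSI, and convexity of KL for the initial law, give

$$\mathrm{KL}(\mathbb P\|\tilde{\mathbb P})\le\frac{\mathbb E|X_0|^2}{2t_{\max}}+\frac{h_0}2\sum_{t\in\mathcal T}\mathbb EW_0(t,X_t).\tag{11}$$

For a program $\pi$, define

$$v_\pi=s-\hat D_{j_\pi}n,\qquad A_\pi=h_0\sum_t|v_\pi|^2,\qquad M_\pi=\sum_tv_\pi\cdot(X_{t-h_0}-X_t-h_0s).$$

The law $\mathbb Q_\pi$ of the chain run with $\pi$ satisfies $\log(d\tilde{\mathbb P}/d\mathbb Q_\pi)=M_\pi+A_\pi/2$. Each $v_\pi$ is adapted to the reverse chain, so $S=\sum_\pi q_\pi e^{M_\pi-A_\pi/2}$ has mean 1 under $\tilde{\mathbb P}$. Since $\mathbb Q\ge q_\pi\mathbb Q_\pi$, we have, simultaneously for all $\pi$,

$$\log\frac{d\tilde{\mathbb P}}{d\mathbb Q}\le2\log\frac1{q_\pi}+A_\pi+\log S.$$

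The entropy inequality gives $\mathbb E_{\mathbb P}\log S\le\mathrm{KL}(\mathbb P\|\tilde{\mathbb P})$. Hence

$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le2\,\mathrm{KL}(\mathbb P\|\tilde{\mathbb P})+\mathbb E_{\mathbb P}\inf_\pi\big[2\log(1/q_\pi)+A_\pi\big].$$

Finally, $h_0|v_\pi|^2\le2h_0r^2+2\ell_{j_\pi}$. Average over the seed and apply Lemma 4, (10), (11) and (5). ∎

### A.4 Proof of Theorem 1

After replacing $\varepsilon$ by $\varepsilon/5$, it suffices to reach error $5\varepsilon$ when $\delta^2\le5\varepsilon$ and $\varepsilon<1/10$. Rescale space so that $F=\varepsilon^2$ and $R^2=\kappa/\varepsilon^2$. Take $T=\lceil\kappa/\varepsilon^3\rceil$. Extend $\mathbb P$ and $\mathbb Q$ to time zero as in §3.3, and let $\rho=d\mathbb P/d\mathbb Q$.

**Step 1: every set of mass at least $\varepsilon$ is covered.** Let $\mu(A)\ge\varepsilon$. A superscript $A$ refers to the process started from $\mu^A=\mu(\cdot\mid A)$. We claim that

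$$\mathrm{KL}(\mathbb P^A\|\mathbb Q)\lesssim\log(\kappa/\varepsilon).\tag{12}$$

As a direction field for $\mu^A$, the same $n$ has error $r^A\le r+2|s^A-s|$. Since $p_t^A\le p_t/\varepsilon$,

$$\int_1^{2T}\mathbb E^Ar^2\,dt\le5\log(2T).$$

The relative de Bruijn identity $\frac d{dt}\mathrm{KL}(p_t^A\|p_t)=-\frac12\mathbb E^A|s^A-s|^2$ gives

$$\int_1^\infty\mathbb E^A|s^A-s|^2dt\le2\log(1/\varepsilon).$$

Also $\mathbb E^A|X_0|^2\le T$ and $d^2\le\kappa$. Proposition 1, applied to $\mu^A$, proves (12) apart from the last transition.

For that transition, let $t=t_{\min}\le2$ and $V=\log(\mu(X_0)/p_t(X_t))$. Its contribution to the divergence is

$$\mathbb E^AV+\log(1/\mu(A))-\mathrm{KL}(p_t^A\|p_t).$$

The variable $V$ is the log-likelihood ratio between the joint densities $\mu(x_0)\gamma_t(x_t-x_0)$ and $p_t(x_t)\gamma_t(x_t-x_0)$. The LSI gives $\mathbb EV\le tF/2\le\varepsilon^2$. Pinsker's inequality gives $\mathbb EV_-\le\mathbb E(e^{-V}-1)_+\le\varepsilon$. Thus $\mathbb E^AV\le\mathbb EV_+/\varepsilon\le2$, which proves (12).

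**Step 2: the weights are often polynomially bounded.** On $\{X_0\in A\}$ we have $\rho\le d\mathbb P^A/d\mathbb Q$. Hence $\mathbb E^A(\log\rho)_+\le\mathrm{KL}(\mathbb P^A\|\mathbb Q)+1$. By Markov's inequality, there is an absolute constant $C_0$ such that $M=(\kappa/\varepsilon)^{C_0}$ satisfies $\mathbb P^A(\rho>M)\le1/4$ for every such $A$. It follows that

$$\mu\{x:\mathbb P(\rho\le M\mid X_0=x)<1/2\}<\varepsilon,\tag{13}$$

since otherwise this set would be a valid choice of $A$.

**Step 3: choosing a threshold.** Let $\hat{\mathcal Z}$ be the average of $w=\mathcal Z\rho$ over $\lceil64M/\varepsilon\rceil$ independent draws from $\mathbb Q$. Markov's inequality gives $\Pr(\hat{\mathcal Z}>\mathcal Z/\varepsilon)\le\varepsilon$.

Under $\mathbb Q$, the variable $\rho\mathbf 1\{\rho\le M\}$ has mean at least $1/4$ by (13), and second moment at most $M$. Chebyshev's inequality gives $\Pr(\hat{\mathcal Z}<\mathcal Z/8)\le\varepsilon$. Set $H=8M\hat{\mathcal Z}$. Except with probability $2\varepsilon$,

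$$M\mathcal Z\le H\le8M\mathcal Z/\varepsilon.$$

Fix such an $H$.

**Step 4: rejection.** Let $k=\lceil\log_2(1/\varepsilon)\rceil$. One trial proceeds as follows.

1. Draw from $\mathbb Q$, obtaining an endpoint $x$ and a weight $w$. Reject if $w>H$.
2. Draw fresh seeds and forward Brownian paths from $x$, until one has weight at most $H$ or $k$ have been drawn. Let $N$ be the number drawn.
3. Accept $x$ with probability $wN/(Hk)$.

Put $g(x)=\mathbb P(w\le H\mid X_0=x)$. Then $g(x)\,\mathbb E[N\mid x]=1-(1-g(x))^k$. The sub-probability density of the accepted point is therefore

$$\frac{\mathcal Z}{Hk}\,\mu(x)\big[1-(1-g(x))^k\big].$$

The bracket lies in $[0,1]$, and by (13) its $\mu$-mean is at least $1-2\varepsilon$. So an accepted point is within $2\varepsilon$ of $\mu$, and each trial succeeds with probability at least $\varepsilon/(16Mk)$.

Return the first accepted point, or the origin if $\lceil16Mk\varepsilon^{-1}\log(1/\varepsilon)\rceil$ trials fail. The total error is at most $5\varepsilon$. By §3.3, the number of queries is $(\kappa/\varepsilon)^{O(1)}$. ∎

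### A.5 Proof of Theorem 2

Call a quantity *negligible* if it is at most $\exp(-cd^{1/10})$ for an absolute $c>0$ and all large $d$. This property survives square roots and factors polynomial in $d$. Set

$$B=\lfloor d^{1/10}\rfloor,\qquad M=B(2B+1),\qquad L=\lfloor(\log_d\kappa-3)/8\rfloor.$$

Then $0.111\log_d\kappa\le L\le d$, and $B^L\ge\kappa^{0.011}$ for large $d$.

**Variance laws.** For $b\in\{1,\dots,B\}$, let $\lambda_b$ be the law of

$$2+\cos(2\pi k/B+2\pi b/M),\qquad k\text{ uniform in }\{1,\dots,B\}.$$

The moments of $\lambda_b$ of order less than $B$ do not depend on $b$, since $B$ equally spaced angles integrate trigonometric polynomials of those degrees exactly. A value in the support determines $\pm b$ modulo $2B+1$, and hence determines $b$. Distinct values differ by at least $2\sin^2(\pi/M)\ge8/M^2$.

**The hierarchy.** For $1\le l\le L$, put

$$\sigma_l=d^{4(L+1-l)},\qquad a_l=\sigma_l/d^2,\qquad\Gamma_l=a_l\mathbb Z^d.$$

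Set $\Gamma_0=\{0\}$, $a_0=\infty$ and $a_{L+1}=0$. The lattices are nested.

For a word $\mathbf b\in\{1,\dots,B\}^L$, draw independent pairs $(v_l,Y_l)$ as follows. First draw $v_l\sim\lambda_{b_l}$. Then draw $Y_l\in\Gamma_l$ with probabilities proportional to $\gamma_{v_l\sigma_l^2}$. Let $\nu_{\mathbf b}$ be the law of $\sum_lY_l+\xi$.

Conditionally on the variances, and for $\tau\ge da_l^2$,

$$\sum_{k\ge l}Y_k+\sqrt\tau\,\xi\ \text{ is negligibly far in total variation from }\ \mathcal N\Big(0,\Big(\tau+\sum_{k\ge l}v_k\sigma_k^2\Big)I\Big).\tag{14}$$

To see this, consider one coordinate of one summand, with spacing $a$ and variance parameter $\sigma^2\ge da^2$. After adding noise of variance $\tau\ge da^2$, its density is

$$\gamma_{\sigma^2+\tau}(x)\,\frac{a\sum_{y\in a\mathbb Z}\gamma_{\tau'}\big(y-\sigma^2x/(\sigma^2+\tau)\big)}{a\sum_{y\in a\mathbb Z}\gamma_{\sigma^2}(y)},\qquad\tau'=\frac{\sigma^2\tau}{\sigma^2+\tau}\ge\frac{da^2}2.$$

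By Poisson summation, the numerator and denominator of the fraction are both $1+O(e^{-\pi^2d})$. Taking products over coordinates and absorbing the summands one at a time proves (14).

Let $\Omega$ be the event

$$\big|\,|Y_l|^2/(d\sigma_l^2)-v_l\big|\le M^{-2}\quad\text{for all }l.$$

Its complement has negligible probability, even conditionally on the variances. Indeed, the computation above makes $Y_l+\sqrt d\,a_l\xi$ nearly Gaussian. The added noise has norm at most $2\sigma_l/d$ except with negligible probability. Chi-square concentration then bounds the remaining failure probability by $2e^{-cd/M^4}$, and $M^4\le81d^{4/5}$.

On $\Omega$, we have $|\sum_{k\ge l}Y_k|\le3\sqrt d\,\sigma_l<a_{l-1}/2$. Rounding $\sum_lY_l$ to the successive lattices therefore recovers every $Y_l$, then every $v_l$, and then $\mathbf b$.

**The energies.** Take a smooth $\zeta:\mathbb R^d\to[0,1]$ with $|\nabla\zeta|\le1$, equal to 1 for $|x|\le d$ and to 0 for $|x|\ge3d$. Define

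$$e^{-\mathcal E_{\mathbf b}(x)}=e^{-d}\gamma_1(x)+\sum_{y\in\Gamma_L}\Pr\Big(\sum_lY_l=y,\ \Omega\Big)\,(\gamma_1\zeta^2)(x-y).$$

Let $S_{\mathbf b}$ be the union of the closed balls of radius $3d$ around the finitely many $y$ with a positive coefficient. These sets are disjoint for distinct words, by the recovery argument and because $a_L=d^2$.

The normalizing constant is negligibly far from 1. The normalized target $\mu_{\mathbf b}$ is negligibly far from $\nu_{\mathbf b}$, and has negligible mass outside $S_{\mathbf b}$. Its second moment is $O(d\sigma_1^2)=O(d^{8L+1})$. By convexity, its Fisher information is $O(d)$. Since $d^{8L+3}\le\kappa$, all the energies lie in one class $\mathcal C(R,F)$ with $R^2F=\kappa$.

**The common direction field.** Fix $t>0$ and put $\tau=1+t/2$. We define $n(t,\cdot)$, independently of $\mathbf b$, so that the following holds.

> (∗) The law $\nu_{\mathbf b}*\gamma_{t/2}$ is negligibly far from a mixture of laws $\rho_\iota$. For each $\iota$, the gradient of $q_\iota=\rho_\iota*\gamma_{t/2}$ is a nonnegative multiple of $n(t,\cdot)$ outside a set of negligible $q_\iota$-measure.

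The two cases below cover all $t$. In both, $y(x)$ denotes the point of $\Gamma_{l-1}$ nearest to $x$. Ties and zero vectors are handled by a fixed measurable rule.

*Case 1: $da_l^2\le\tau\le a_{l-1}^2/d^2$ for some $1\le l\le L+1$.* Let $n(t,x)$ point from $x$ to $y(x)$. Condition on the variances and on $y=\sum_{k<l}Y_k\in\Gamma_{l-1}$. By (14), we can take $\rho_\iota$ to be an isotropic Gaussian centered at $y$. The variance of $q_\iota$ is at most $3a_{l-1}^2/d^2$, so $y(x)=y$ except with negligible probability. This gives (∗).

*Case 2: $a_l^2/d^2<\tau<da_l^2$ for some $1\le l\le L$.* Condition on $y=\sum_{k<l}Y_k$ and on $v_l=v$. By (14), the finer levels and the noise can be replaced by $\sqrt{\tau+V}\,\xi$, where

$$V=\sum_{k>l}v_k\sigma_k^2\le4a_l^2/d^4\le4\tau/d^2.$$

The moments of $V$ of order less than $B$ do not depend on $\mathbf b$. For complex $z$ with $|z-\tau|\le\tau/d$,

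$$\|\gamma_z\|_1=(|z|/\operatorname{Re}z)^{d/2}\le2.$$

By Cauchy's estimates, $\gamma_{\tau+V}$ differs in $L^1$ from its Taylor polynomial in $V$ of degree $B-1$ by at most $4(4/d)^B$. At negligible cost, we may therefore replace $V$ by an independent variable $V^\circ$ with the law that $V$ has under the word $(1,\dots,1)$.

Take $\rho_\iota$ to be the law of $y+Y_l+\sqrt{\tau+V^\circ}\,\xi$ given $v_l=v$. Then $q_\iota(x)=q_{t,v}(x-y)$, for a density $q_{t,v}$ that does not depend on $\mathbf b$.

Let $v(x)$ be the value in $\bigcup_b\operatorname{supp}\lambda_b$ nearest to $|x-y(x)|^2/(d\sigma_l^2)$. Define $n(t,x)$ as the direction of $(\nabla q_{t,v(x)})(x-y(x))$.

Under $q_\iota$, except with negligible probability, $Y_l$ satisfies the bound in $\Omega$ and the Gaussian part has norm at most $4\sigma_l/d$. In that event $y(x)=y$, and $|x-y|^2/(d\sigma_l^2)$ is within $M^{-2}+O(d^{-3/2})<4/M^2$ of $v$. Hence $v(x)=v$, which gives (∗).

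**Accuracy.** For a density $q$, define the convex functional

$$\Psi(q)=\sqrt t\int\big(|\nabla q|-n(t,\cdot)\cdot\nabla q\big)\,dx.$$

The Fisher information of $q_\iota$ is at most $2d/t$. By (∗) and Cauchy–Schwarz, $\Psi(q_\iota)$ is negligible. For any two laws $\rho,\tilde\rho$,

$$|\Psi(\rho*\gamma_{t/2})-\Psi(\tilde\rho*\gamma_{t/2})|\le2\sqrt t\,\|\nabla\gamma_{t/2}\|_1\|\rho-\tilde\rho\|_1\le2\sqrt{2d}\,\|\rho-\tilde\rho\|_1.$$

Thus $\Psi(p_t)$ is negligible for $p_t=\mu_{\mathbf b}*\gamma_t$, uniformly in $t$ and $\mathbf b$.

We have $r^2=2|s|(|s|-n\cdot s)$ and $0\le|s|-n\cdot s\le2|s|$. By (1), $\mathbb E|s|^3\lesssim(d/t)^{3/2}$. Cauchy–Schwarz now gives

$$t\,\mathbb Er^2\le2t\,\big(\mathbb E[|s|-n\cdot s]\big)^{1/2}\big(2\,\mathbb E|s|^3\big)^{1/2}\lesssim d^{3/4}\,\Psi(p_t)^{1/2}.$$

For large $d$, the field $n$ is therefore $\exp(-d^{1/11})$-accurate for every word.

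**Counting queries.** Outside the closed set $S_{\mathbf b}$, the energy $\mathcal E_{\mathbf b}$ and all its derivatives agree with those of $\mathcal E_\varnothing=d-\log\gamma_1$.

Run an algorithm with a budget of $Q\le\kappa^{1/100}$ energy queries on $(\mathcal E_\varnothing,n)$. Its energy queries and its output meet at most $Q+1$ of the disjoint sets $S_{\mathbf b}$. So for some word $\mathbf b$, they meet $S_{\mathbf b}$ with probability at most

$$(Q+1)/B^L\le2\kappa^{-0.001}.$$

Whenever they do not, the run on $(\mathcal E_{\mathbf b},n)$ with the same randomness is identical, and its output lies outside $S_{\mathbf b}$. Since $\mu_{\mathbf b}(S_{\mathbf b})$ is negligibly far from 1, the total variation error is at least $0.99$ for large $d$. ∎
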